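\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{problemA}{Problem (A)}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exe}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\ii}{{\mathbf i}}
\newcommand{\dd}{\,{\mathrm d}}

\begin{document}

\title[Extremal representations and the angle between past and future]{Extremal representations and the angle between past and future}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
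Let $\cA$ be a set of $n\times n$ matrices bounded away from zero, and let $\iota(\Delta;\cA)$ be the infimum of $\tr(A\Delta A^*)$ over $\cA$. Applied pointwise, this function turns the spectral density of an $n$-variate stationary sequence into a scalar one. We ask for which $\cA$ this never increases the maximal correlation between the observed and the unobserved part of the sequence. If the past is observed, this happens exactly when $\iota(\cdot;\cA)$ extends holomorphically, with positive real part, to the matrix half-plane. As a by-product, the angle between past and future characterizes operator monotone functions. The property holds for all observation sets exactly when $\cA$ can be replaced by an affine set of matrices with countably many rows. It holds for the interpolation problem exactly when $1/\iota(\Delta^{-1};\cA)$ is concave in $\Delta$. For unitarily invariant sets it suffices to test diagonal densities, and the loss of angle is bounded in terms of $n$ alone. Without invariance there is no such bound for any $n\geq 2$.
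\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Two classical quantities describe how a stationary sequence depends on its past: the prediction error, and the angle between past and future introduced by H.~Helson and G.~Szeg\H{o} \cite{HS}. M.~Frank, L.~Klotz and A.~Lasarow \cite{FKL} studied the first of them by means of the functions
\begin{equation}\label{f1.1}
 \iota(\Delta;\cA)=\inf\{\tr(A\Delta A^*):A\in\cA\},\qquad \Delta\in\cM^\geq .
\end{equation}
We ask what these functions do to the second. Here $\cM$ is the set of complex $n\times n$ matrices, $n\geq2$, and $\cM^\geq$ and $\cM^>$ are the cones of non-negative and of positive definite Hermitian matrices. \emph{Throughout, $\cA$ is a non-empty subset of $\cM$ whose closure does not contain $0$.} This only excludes the zero function in \eqref{f1.1}.

A \emph{density} is a function $W:[0,2\pi)\to\cM^\geq$ which is integrable with respect to the normalized Lebesgue measure $L$. Let $\Delta$ be the one-step prediction error matrix of a sequence with spectral density $W$, and let $\cA_1=\{A:\det(A)=1\}$. Since $\iota(\cdot;\cA_1)=n\det(\cdot)^{1/n}$, the theorem of H.~Helson and D.~Lowdenslager \cite[Thm.~8]{HL} reads
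\[
 \iota(\Delta;\cA_1)=\exp\int\log\iota(W;\cA_1)\dd L .
\]
The right-hand side is the prediction error of the scalar density $\iota(W;\cA_1)$. Every set $\cA$ gives such a scalar density. Its value $\iota(W(\theta);\cA)$ is the least total power left at the frequency $\theta$ by a filter with frequency response in $\cA$. It is natural to ask whether this scalar sequence can be more strongly dependent than the one it came from.

For row-valued functions set $\langle F,G\rangle_W=\int FWG^*\dd L$. Given an observation set $\cO\subseteq\mathbb Z$, let $\rho(W;\cO)$ be the least $r\geq0$ such that
\[
 |\langle F,G\rangle_W|\leq r\|F\|_W\|G\|_W
\]
for all trigonometric polynomials $F$ and $G$ with frequencies in $\cO$ and in $\mathbb Z\setminus\cO$, respectively. This is the cosine of the angle between the observed and the unobserved part of the sequence. We use the same notation for scalar densities, and we put $\kappa=(1+\rho)/(1-\rho)\in[1,+\infty]$.

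\begin{problemA}
{\rm Call $\cA$ \emph{$\cO$-admissible} if $\rho(\iota(W;\cA);\cO)\leq\rho(W;\cO)$ for every density $W$. Describe the $\cO$-admissible sets.}
\end{problemA}

Our main result concerns classical prediction, $\cO=-\mathbb N=\{-1,-2,\ldots\}$. Let $\Pi=\{Z\in\cM:Z+Z^*\in\cM^>\}$ be the matrix half-plane.

\begin{thm}\label{t1.1}
The set $\cA$ is $(-\mathbb N)$-admissible if and only if $\iota(\cdot;\cA)$ extends from $\cM^>$ to a holomorphic function on $\Pi$ with positive real part.
\end{thm}

Let $\cH$ be the Hilbert space of square-summable matrices with $n$ columns and countably many rows. By an \emph{affine set} we mean a closed complex affine subspace $\cB$ of $\cH$ with $0\notin\cB$. The function $\iota(\cdot;\cB)$ is again defined by \eqref{f1.1}.

\begin{thm}\label{t1.2}
For $C\in[1,+\infty)$ the following assertions are equivalent:
\begin{itemize}
\item[(i)] $\kappa(\iota(W;\cA);\cO)\leq C\kappa(W;\cO)$ for all $\cO\subseteq\mathbb Z$ and all densities $W$.
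\item[(ii)] For every $N$, this inequality holds whenever $\cO+N=\cO$ and $W$ is constant and invertible on each interval $[2\pi p/N,2\pi(p+1)/N)$.
\item[(iii)] There is an affine set $\cB$ with $\iota(\cdot;\cB)\leq\iota(\cdot;\cA)\leq C\,\iota(\cdot;\cB)$.
\end{itemize}
In particular, $\cA$ is admissible for all $\cO$ if and only if $\iota(\cdot;\cA)=\iota(\cdot;\cB)$ for some affine set $\cB$.
\end{thm}

\begin{thm}\label{t1.3}
Let $\cO=\mathbb Z\setminus\{0\}$, or let $\cO=k\mathbb Z+m$ with $k\geq3$. The set $\cA$ is $\cO$-admissible if and only if $\Delta\mapsto1/\iota(\Delta^{-1};\cA)$ is concave on $\cM^>$.
\end{thm}

We call $\cA$ \emph{spectral} if $\iota(\Delta;\cA)$ depends only on the eigenvalues of $\Delta$. This covers all the kinds of unitary invariance considered in \cite{FKL}.

\begin{thm}\label{t1.4}
Let $\cA$ be spectral.
\begin{itemize}
\item[(i)] In each of Theorems \ref{t1.1}, \ref{t1.2} and \ref{t1.3} it suffices to test diagonal densities.
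\item[(ii)] The condition of Theorem \ref{t1.3} holds if and only if $\iota(\cdot;\cA)=\iota(\cdot;\cA')$ for a convex set $\cA'\subseteq\cM$.
\item[(iii)] The assertions of Theorem \ref{t1.2} hold with a constant $C_n$ depending only on $n$.
\end{itemize}
\end{thm}

For every $n\geq2$ the three theorems describe three different classes, and part (iii) fails for general sets. Among the unit spheres of unitarily invariant norms, only those of the multiples of the trace norm belong to any of the classes. The Schatten $p$-spheres with $p\leq1$ and the set $\cA_1$ are admissible for all $\cO$. The observation sets of Nakazi and Pourahmadi, which complete the list in \cite[Section 1]{FKL}, differ from $-\mathbb N$ by finitely many points. For them we show that the condition of Theorem \ref{t1.1} is necessary, while an affine representation is sufficient. This settles the examples just named, but it is not a characterization.

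Let us indicate the closest earlier work. Positivity of the angle between past and future was characterized in \cite{HS} for scalar sequences, with a quantitative version by M.~Cotlar and C.~Sadosky \cite{CS}. The multivariate case was treated by M.~Pourahmadi \cite{Po} and settled by S.~Treil and A.~Volberg \cite{TV} through the matrix Muckenhoupt condition. It is well known in that theory that $\tr(W)$ and $\det(W)^{1/n}$ inherit a positive angle from $W$.

For diagonal $2\times2$ densities, Problem (A) is related to interpolation of Hilbert spaces. By results of C.~Foia\c{s} and J.-L.~Lions \cite{FL} and of W.~F.~Donoghue \cite{Do}, the weights $w_1h(w_2/w_1)$ inherit the common bounds of \emph{all} operators from $w_1$ and $w_2$ exactly when $h$ is operator monotone. J.~Peetre \cite{Pe} treated inheritance up to a constant. See \cite{Am} for a survey, which also discusses functions of two variables. In Theorem \ref{t1.1} there is only \emph{one} operator, the Riesz projection, and the main point is that it already forces holomorphy. This strengthens Donoghue's conclusion for continuous $h$ (Corollary \ref{c4.2}), and it singles out a strictly larger class than all operators do when the weights are matrices (Example \ref{e6.4}). The functions $\iota(\cdot;\cB)$ are Schur complements of linear pencils, that is, Bessmertny\u{\i} functions on $\Pi$ in the sense of \cite{KV}. The separation step in our proof of Theorem \ref{t1.2} is of a kind familiar from \cite{Ag,Pi}.

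Section \ref{s2} collects elementary facts and proves Theorem \ref{t1.3}. Sections \ref{s3}, \ref{s4} and \ref{s5} prove Theorems \ref{t1.1}, \ref{t1.2} and \ref{t1.4}. Section \ref{s6} contains the examples, among them an affine extremal representation of the Marcus--Lopes quotients.

\section{Preliminaries and the interpolation case}\label{s2}

Unless stated otherwise, $f=\iota(\cdot;\cA)$ and $f^\perp(\Delta)=1/f(\Delta^{-1})$. The function $f$ is concave, positively homogeneous and increasing. It is positive and continuous on $\cM^>$, it is bounded by a multiple of the trace, and $f(\Delta+\varepsilon I)\downarrow f(\Delta)$ as $\varepsilon\downarrow0$. The same is true of $\iota(\cdot;\cB)$. Thus inequalities between such functions need to be checked only on $\cM^>$. For positively homogeneous functions, concavity is equivalent to superadditivity.

We write $\|\cdot\|$ for the operator norm and identify $\theta$ with $z=e^{\ii\theta}$. Let $S$ be the Fourier multiplier whose symbol $\sigma$ equals $1$ on $\cO$ and $-1$ elsewhere, and let $P=(1+S)/2$.

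\begin{lem}\label{l2.1}
Fix $\cO$.
\begin{itemize}
\item[(i)] The numbers $\kappa$ and $(1-\rho^2)^{-1}$ are the least constants $c\in[1,+\infty]$ such that $\|SF\|_W^2\leq c\|F\|_W^2$ and $\|PF\|_W^2\leq c\|F\|_W^2$, respectively, for all trigonometric polynomials $F$. If $W\geq\varepsilon I$ with $\varepsilon>0$, these inequalities extend to all $F\in L^2(W)$.
\item[(ii)] The number $\rho(W;\cO)$ does not change if $\cO$ is translated or replaced by its complement, or if $W$ is replaced by $RWR^*$ with a constant invertible $R$.
\item[(iii)] The densities with $\rho(W;\cO)\leq r$ form a convex cone which is closed in $L^1$ and contains the constants. For $W=(w_{jk})$ we have $\max_j\rho(w_{jj};\cO)\leq\rho(W;\cO)$, with equality if $W$ is diagonal.
\item[(iv)] If $\kappa(f(W);\cO)\leq C\kappa(W;\cO)$ whenever $W\geq\varepsilon I$ for some $\varepsilon>0$, then this holds for all densities.
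\end{itemize}
\end{lem}

\begin{proof}
Let $F$ and $G$ have frequencies in $\cO$ and in its complement. The inequality $(1-r)\|F-G\|_W^2\leq(1+r)\|F+G\|_W^2$ is the same as
\[
 -2\re\langle F,G\rangle_W\leq r(\|F\|_W^2+\|G\|_W^2),
\]
and this holds for all $F,G$ if and only if $\rho\leq r$. Minimizing $\|F+G\|_W$ over $G$ gives the assertion on $P$. If $W\geq\varepsilon I$, then $L^2(W)$ embeds continuously in $L^2$, where $S$ is bounded. This proves (i). Part (ii) is clear, and (iii) follows because the displayed inequality is linear in $W$. For (iv), apply the hypothesis to $W+\varepsilon I$, let $\varepsilon\downarrow0$ and use (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.3}]
We may assume that $\cO=\{0\}$ or $\cO=k\mathbb Z$. Then $PF=\int F\dd L$ or $PF=k^{-1}\sum_{j=1}^kF(\cdot+2\pi j/k)$, so $P$ is a conditional expectation. Let $W\geq\varepsilon I$. Given $a=PF$, the least value of $P(FWF^*)$ is $a\,P(W^{-1})^{-1}a^*$, attained at $F=a\,P(W^{-1})^{-1}W^{-1}$. Hence $(1-\rho(W;\cO)^2)^{-1}$ is the least $c$ with
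\begin{equation}\label{f2.1}
 P(W)\leq c\,P(W^{-1})^{-1}\quad\text{a.e.}
\end{equation}
If $f^\perp$ is concave, then \eqref{f2.1} and Jensen's inequality give
\[
 P(f(W))\leq f(P(W))\leq\frac{c}{f^\perp(P(W^{-1}))}\leq\frac{c}{P(f(W)^{-1})}.
\]
This is \eqref{f2.1} for $f(W)$, so $\cA$ is admissible.

Conversely, let $\cA$ be admissible, and put $k=3$ if $\cO=\{0\}$. For $\Delta_1,\Delta_2\in\cM^>$ set $\Delta=(\Delta_1^{-1}+\Delta_2^{-1})^{-1}$. Let $W$ take the values $t^2\Delta,\Delta_1,\Delta_2,tI,\ldots,tI$ on $k$ consecutive intervals of length $2\pi/k$. As $t\to+\infty$, the least constants in \eqref{f2.1} for $W$ and for $f(W)$ are asymptotic to
\[
 t^2k^{-2}\qquad\text{and}\qquad t^2k^{-2}f(\Delta)\bigl(f(\Delta_1)^{-1}+f(\Delta_2)^{-1}\bigr).
\]
Therefore $f^\perp(\Delta_1^{-1})+f^\perp(\Delta_2^{-1})\leq f^\perp(\Delta_1^{-1}+\Delta_2^{-1})$.
\end{proof}

\begin{rmk}
For $\cO=2\mathbb Z$ the operator $S$ is the translation by $\pi$. Then $\kappa$ is the least $c\geq1$ with $W(\cdot+\pi)\leq cW$, and every $\cA$ is admissible.
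\end{rmk}

\begin{pro}\label{p2.3}
If $f=\iota(\cdot;\cA)$ for a convex subset $\cA$ of $\cM$ or of $\cH$ which is bounded away from zero, then $f^\perp$ is concave.
\end{pro}

\begin{proof}
We may assume that $\cA$ is closed. Let $\cA^\circ$ be the set of all $B$ with $\re\tr(AB^*)\geq1$ for every $A\in\cA$. The Cauchy--Schwarz inequality gives $\tr(B\Delta B^*)\geq f^\perp(\Delta)$ on $\cA^\circ$. If $A_0$ minimizes $\tr(A\Delta^{-1}A^*)$ on $\cA$, then $B=f^\perp(\Delta)A_0\Delta^{-1}$ lies in $\cA^\circ$ by convexity, and it gives equality. Thus $f^\perp=\iota(\cdot;\cA^\circ)$.
\end{proof}

\section{Past and future}\label{s3}

In this section $\rho(W)=\rho(W;-\mathbb N)$. We start with the known quantitative form of the Helson--Szeg\H{o} theorem, cf.~\cite{CS,Po}. It also applies to scalar densities.

\begin{lem}\label{l3.1}
Let $W\geq\varepsilon I$ be a density. Then $\rho(W)\leq r$ if and only if there is a matrix function $h\in H^1$ with $\|I-W^{-1/2}hW^{-1/2}\|\leq r$ a.e.
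\end{lem}

\begin{proof}
Let $F$ have non-negative and $G$ negative frequencies. For $h\in H^1$ we have $\langle F,G\rangle_W=\int F(W-h)G^*\dd L$, which proves sufficiency. Conversely, write $W=\Phi\Phi^*=\Psi^*\Psi$ with outer matrix functions $\Phi,\Psi\in H^2$, cf.~\cite{HL}. The rows $F\Phi$ are dense in $H^2$, and the columns $\Psi G^*$ are dense in $zH^2$. So $\rho(W)$ is the norm of the Hankel form with symbol $\Phi^{-1}W\Psi^{-1}$. By the Nehari--Page theorem \cite{Pa}, this norm equals $\|\Phi^{-1}W\Psi^{-1}-Q\|_\infty$ for some $Q\in H^\infty$. Take $h=\Phi Q\Psi$, and note that $W^{-1/2}\Phi$ and $\Psi W^{-1/2}$ are unitary.
\end{proof}

The Cayley transform $\Gamma(X)=(I+X)(I-X)^{-1}$ maps the open unit ball of $\cM$ biholomorphically onto $\Pi$, and its Hermitian part onto $\cM^>$. We use the same symbol in the scalar case.

\begin{pro}\label{p3.2}
If $f$ extends holomorphically to $\Pi$ with positive real part, then $\cA$ is $(-\mathbb N)$-admissible.
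\end{pro}

\begin{proof}
Denote the extension by $f$ as well. Let $0\leq r<1$, $c=(1-r^2)^{1/2}$ and $\tau^2=(1-c)/(1+c)$, $\tau\geq0$. The inequality $(Z-cI)^*(Z-cI)\leq\tau^2(Z+cI)^*(Z+cI)$ is equivalent to $(Z-I)^*(Z-I)\leq r^2I$. Hence $c\Gamma$ maps $\{\|X\|\leq\tau\}$ onto $\{\|I-Z\|\leq r\}$. For $\Delta\in\cM^>$, the function
\[
 X\mapsto\Gamma^{-1}\Bigl(f\bigl(c\Delta^{1/2}\Gamma(X)\Delta^{1/2}\bigr)\big/\bigl(cf(\Delta)\bigr)\Bigr)
\]
maps the unit ball into the unit disc and vanishes at $0$. The Schwarz lemma shows that
\begin{equation}\label{f3.1}
 \|I-\Delta^{-1/2}Z\Delta^{-1/2}\|\leq r\quad\text{implies}\quad|1-f(Z)/f(\Delta)|\leq r .
\end{equation}

Now let $W\geq\varepsilon I$ and $r=\rho(W)<1$, and take $h$ from Lemma \ref{l3.1}. We have $h+h^*\geq2(1-r)\varepsilon I$ on the circle, and hence in the disc. The function $f\circ h$ has positive real part, so it belongs to the Smirnov class. By \eqref{f3.1} its boundary values satisfy $|f(W)-f\circ h|\leq rf(W)$. In particular they are integrable, so $f\circ h\in H^1$ and $\rho(f(W))\leq r$. Lemma \ref{l2.1}(iv) completes the proof.
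\end{proof}

The converse does not use concavity. We prove it under the following hypothesis.
\begin{itemize}
\item[(H)] The function $f:\cM^>\to(0,+\infty)$ is continuous and positively homogeneous, and $\rho(f(W))\leq\rho(W)$ for every density with values in a compact subset of $\cM^>$.
\end{itemize}
Lemma \ref{l3.1} only provides analytic functions \emph{near} $f(W)$. To obtain exact boundary values, we multiply the density on an arc by the rapidly oscillating moving average density $|1+rz^N|^2$. This factor uses up all the correlation that is allowed, and no freedom remains on the arc.

\begin{lem}\label{l3.3}
Assume {\rm(H)}. Let $\mathcal R$ be a closed rectangle in the closed upper half-plane with base $[a,b]\subset\mathbb R$. Let $h:\mathcal R\to\Pi$ be continuous, holomorphic in the interior, and Hermitian on $[a,b]$. Then $f\circ h$ extends continuously from $(a,b)$ to a holomorphic function with non-negative real part in the interior of $\mathcal R$.
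\end{lem}

\begin{proof}
By a conformal map we replace $\mathcal R$ by the closed unit disc and $(a,b)$ by an open arc $J$. Put $\varphi=f\circ h$ on $J$. It suffices to find $\gamma\in H^\infty$ with $\re\gamma\geq0$ and $\gamma=\varphi$ a.e.~on $J$, since the Poisson formula then gives continuity up to $J$.

The range of $h$ is a compact subset of $\Pi$. Hence there are $M>0$ and $r\in(0,1)$ with $\|I-h/M\|\leq r$ everywhere. Fix a closed arc $J'\subset J$ and a continuous function $\chi$ on the circle with $0\leq\chi\leq r$, $\chi=r$ on $J'$, and $\chi=0$ outside $J$. Define
\[
 q_N=1+\chi z^N,\qquad
 W_N=\begin{cases}|q_N|^2(1-\chi^2)^{-1}h&\text{on }J,\\ MI&\text{outside }J.\end{cases}
\]
All $W_N$ take values in one compact subset of $\cM^>$. Since $|1-(1-\chi^2)/\overline{q_N}|=\chi$, we have
\[
 \|I-W_N^{-1/2}q_Nh\,W_N^{-1/2}\|\leq r
\]
on the whole circle. The uniform distance from $q_Nh$ to $H^\infty$ tends to $0$, because $\chi$ is a uniform limit of trigonometric polynomials. By Lemma \ref{l3.1} there are numbers $r_N\to r$ with $\rho(W_N)\leq r_N$. By (H) and the same lemma there are scalar functions $\gamma_N\in H^1$ with
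\begin{equation}\label{f3.2}
 |f(W_N)-\gamma_N|\leq r_Nf(W_N).
\end{equation}
They are uniformly bounded and have non-negative real part for large $N$. Let $\gamma\in H^\infty$ be a weak$^*$ cluster point. Then $\re\gamma\geq0$.

Put $p_N=1+rz^N$. On $J'$ homogeneity gives $f(W_N)=\varphi|p_N|^2/(1-r^2)$, and therefore
\[
 f(W_N)-\varphi p_N=\frac{r\varphi\,\bar z^Np_N^2}{1-r^2}.
\]
With $\eta_N=(1-r^2)z^Np_N^{-2}(\varphi p_N-\gamma_N)$, inequality \eqref{f3.2} becomes $|r\varphi+\eta_N|\leq r_N\varphi$ on $J'$. Squaring and integrating, we obtain
\[
 \int_{J'}|\eta_N|^2\dd L\leq(r_N^2-r^2)\int_{J'}\varphi^2\dd L-2r\re\int_{J'}\varphi\eta_N\dd L .
\]
The functions $z^Np_N^{-1}$ and $z^Np_N^{-2}\gamma_N$ are uniformly bounded and belong to $z^NH^\infty$, so they tend to $0$ weak$^*$. Thus the right-hand side tends to $0$, and $\gamma_N-\varphi p_N\to0$ in $L^2(J')$. Since $p_N\to1$ weak$^*$, it follows that $\gamma=\varphi$ a.e.~on $J'$. By the boundary uniqueness theorem, $\gamma$ does not change when $J'$ is enlarged. Hence $\gamma=\varphi$ a.e.~on $J$.
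\end{proof}

\begin{pro}\label{p3.4}
Under {\rm(H)}, the function $f$ extends holomorphically to $\Pi$ with positive real part.
\end{pro}

\begin{proof}
Suppose first that $f$ is infinitely differentiable. Let $\Theta=f\circ\Gamma$ on the Hermitian part of the unit ball. Let $Q_m$ be the homogeneous term of degree $m$ in the Taylor expansion of $\Theta$ at $0$, extended to a complex polynomial on $\cM$.

Fix $X\in\cM$ with $\|X\|<1$, and let $\varepsilon\in(0,1)$ satisfy $(1+\varepsilon)\|X\|<1$. The function
\[
 h(\zeta)=\Gamma\bigl(\varepsilon e^{-\ii\zeta}X+\varepsilon e^{\ii\zeta}X^*\bigr),\qquad0\leq\im\zeta\leq\log(1/\varepsilon),
\]
has values in $\Pi$ and is Hermitian on $\mathbb R$. Apply Lemma \ref{l3.3} to rectangles exhausting this strip. By uniqueness, the extensions of $f\circ h$ combine to a $2\pi$-periodic holomorphic function $\sum_{m\in\mathbb Z}b_me^{-\ii m\zeta}$, where
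\[
 b_m=\int\Theta\bigl(\varepsilon e^{-\ii\theta}X+\varepsilon e^{\ii\theta}X^*\bigr)e^{\ii m\theta}\dd L(\theta)=\overline{b_{-m}} .
\]
On the line $\zeta=\theta+\ii y$ its real part is $\sum_mb_m\cosh(my)e^{-\ii m\theta}\geq0$. Letting $y\uparrow\log(1/\varepsilon)$, we see that the sequence $\bigl(b_m(\varepsilon^m+\varepsilon^{-m})\bigr)_{m\in\mathbb Z}$ is positive definite.

The function $Q_j(e^{-\ii\theta}X+e^{\ii\theta}X^*)$ is a trigonometric polynomial of degree at most $j$, and its coefficient of $e^{-\ii j\theta}$ is $Q_j(X)$. Taylor's formula therefore gives $b_m=\varepsilon^mQ_m(X)+o(\varepsilon^m)$ for each $m\geq0$ as $\varepsilon\downarrow0$. Consequently the Hermitian sequence with terms $2Q_0,Q_1(X),Q_2(X),\ldots$ is positive definite. By Herglotz's theorem,
\[
 |Q_m(X)|\leq2Q_0\qquad\text{and}\qquad\re\sum_{m\geq0}Q_m(X)t^m\geq0\quad(0\leq t<1).
\]
This holds for all $X$ in the unit ball. So $\sum_mQ_m$ converges locally uniformly there to a holomorphic function $\widetilde\Theta$ with $\re\widetilde\Theta\geq0$.

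If $X$ is Hermitian and $\|X\|<1$, apply Lemma \ref{l3.3} to $\Gamma(\zeta X)$ on a thin rectangle. By the reflection principle, $t\mapsto\Theta(tX)$ is real analytic near $[-1,1]$. It has the same Taylor series at $0$ as $\widetilde\Theta(tX)$, so $\Theta(X)=\widetilde\Theta(X)$. Thus $\widetilde\Theta\circ\Gamma^{-1}$ extends $f$.

For general $f$, let $(\psi_l)$ be a non-negative, smooth, compactly supported approximate identity on the group of invertible matrices, with Haar measure ${\mathrm d}R$. Put
\[
 f_l(\Delta)=\int f(R\Delta R^*)\psi_l(R)\dd R=\int f(RR^*)\psi_l(R\Delta^{-1/2})\dd R .
\]
These functions are smooth and converge pointwise to $f$. They satisfy (H) by Lemma \ref{l2.1}(ii) and (iii). Their extensions have non-negative real part and are bounded at $I$, so a subsequence converges locally uniformly on $\Pi$. The limit extends $f$. Its real part is positive by the minimum principle, because $f(I)>0$.
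\end{proof}

Propositions \ref{p3.2} and \ref{p3.4} prove Theorem \ref{t1.1}. To compare it with Theorem \ref{t1.3} we need a standard observation.

\begin{lem}\label{l3.5}
Let $g$ be holomorphic with positive real part on $\{\re z_1>0,\ \re z_2>0\}$, and positive and positively homogeneous on $(0,+\infty)^2$. Then $h=g(1,\cdot)$ is operator monotone on $(0,+\infty)$, and $g$ is concave on $(0,+\infty)^2$.
\end{lem}

\begin{proof}
The formula $h(\zeta^2)=\zeta g(\zeta^{-1},\zeta)$, $\re\zeta>0$, extends $h$ to $\mathbb C\setminus(-\infty,0]$. By the identity theorem, $g(z_1,z_2)=z_1h(z_2/z_1)$. For $\im u>0$, let $z_1\to-\ii$ and $z_2=z_1u$. This gives $\im h(u)\geq0$. By Loewner's theorem $h$ is operator monotone, and hence concave, cf.~\cite[Chapter V]{Bh}. So $x_1h(x_2/x_1)$ is concave.
\end{proof}

\begin{cor}\label{c3.6}
Let $\cO$ differ from $-\mathbb N$ by finitely many points, possibly none. If $\cA$ is $\cO$-admissible, then it is $(-\mathbb N)$-admissible and $f^\perp$ is concave.
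\end{cor}

\begin{proof}
For the density $W(N\,\cdot)$, frequencies in different residue classes modulo $N$ are orthogonal. If $N$ is large, each set $\{s:Ns+j\in\cO\}$ is a translate of $-\mathbb N$. Hence $\rho(W(N\,\cdot);\cO)=\rho(W;-\mathbb N)$, and likewise for $f(W)$. This proves the first assertion. Since $\Pi$ is invariant under inversion, $f^\perp$ extends to $\Pi$ with positive real part by Theorem \ref{t1.1}. Now apply Lemma \ref{l3.5} to $f^\perp(z_1\Delta_1+z_2\Delta_2)$ for $\Delta_1,\Delta_2\in\cM^>$.
\end{proof}

\section{Arbitrary observation sets and affine sets}\label{s4}

Let $\cO$ and $W$ be as in Theorem \ref{t1.2}(ii), and denote the values of $W$ by $W_p$, $p\in\mathbb Z/N\mathbb Z$. Then
\[
 SF=\sum_{k=0}^{N-1}c_kF(\cdot+2\pi k/N),\qquad c_k=\frac1N\sum_{s=0}^{N-1}\sigma(s)e^{-2\pi\ii ks/N}.
\]
Hence $\kappa(W;\cO)$ is the squared norm of the matrix $(c_{q-p})_{p,q}$ acting on $N$-tuples of rows $(a_p)$ with squared norm $\sum_pa_pW_pa_p^*$. We first show that these special matrices control all matrices.

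\begin{lem}\label{l4.1}
Assume assertion {\rm(ii)} of Theorem \ref{t1.2}. Let $\Delta_j,\Delta_j'\in\cM^>$ for $1\leq j\leq m$, and let $T=(t_{ij})$ be a complex $m\times m$ matrix. Suppose that
\[
 \sum_i(Ta)_i\Delta_i'(Ta)_i^*\leq\sum_ja_j\Delta_ja_j^*
\]
for all rows $a_1,\ldots,a_m$, where $(Ta)_i=\sum_jt_{ij}a_j$. Then for all $x\in\mathbb C^m$,
\[
 \sum_if(\Delta_i')|(Tx)_i|^2\leq C\sum_jf(\Delta_j)|x_j|^2 .
\]
\end{lem}

\begin{proof}
For any $T$, let $\mu(T)$ and $\mu_f(T)$ be its squared norms between the matrix-weighted and between the scalar-weighted spaces in the statement. We have to show that $\mu_f\leq C\mu$. Both functions are continuous and homogeneous of degree $2$, so we may assume that $\sum|t_{ij}|\leq1/2$.

The numbers $k_{ij}=m(j-1)+i$ are distinct and lie in $\{1,\ldots,m^2\}$. The function $u(\theta)=2\re\sum t_{ij}e^{\ii k_{ij}\theta}$ has values in $[-1,1]$. For $N>2m^2$, choose signs $\sigma(0),\ldots,\sigma(N-1)$ successively so that all partial sums of $\sigma(s)-u(2\pi s/N)$ lie in $[-2,2]$. They define a set $\cO$ of period $N$. Summation by parts gives $c_{k_{ij}}=t_{ij}+O(1/N)$. Let $T_N=(c_{k_{ij}})_{i,j}$.

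Put $W_{-i}=t\Delta_i'$ and $W_{m(j-1)}=t^{-1}\Delta_j$ for $1\leq i,j\leq m$, and $W_p=I$ otherwise. The block of $(c_{q-p})$ with rows $p=-i$ and columns $q=m(j-1)$ is $T_N$. In orthonormal coordinates this block is proportional to $t$, while all other blocks are $O(t^{1/2})$ as $t\to+\infty$. Therefore $t^{-2}\kappa(W;\cO)\to\mu(T_N)$. By homogeneity of $f$, also $t^{-2}\kappa(f(W);\cO)\to\mu_f(T_N)$. Hence $\mu_f(T_N)\leq C\mu(T_N)$, and we let $N\to+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.2}]
The implication (i)$\to$(ii) is trivial.

(ii)$\to$(iii): Let $(\Delta_j)$ be a dense sequence in $\cM^>$, and put $f_j=f(\Delta_j)$. We look for $A_j,B_i\in\cH$ such that, for all $i$ and $j$,
\begin{equation}\label{f4.1}
 \tr(A_jB_i^*)=1,\qquad\tr(A_j\Delta_jA_j^*)\leq f_j,\qquad\tr(B_i\Delta_i^{-1}B_i^*)\leq C/f_i .
\end{equation}

First restrict to $i,j\leq m$. Let $\mathcal K$ consist of all triples $((d_{ij}),(x_j),(y_i))$ for which there are $A_j,B_i\in\cH$ with
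\[
 d_{ij}=\tr(A_jB_i^*),\qquad x_j\geq\tr(A_j\Delta_jA_j^*),\qquad y_i\geq\tr(B_i\Delta_i^{-1}B_i^*).
\]
These traces are linear functions of the Gram matrix of the $2mn$ columns of the $A_j$ and $B_i$. That Gram matrix is an arbitrary non-negative matrix, and it stays bounded when $x$ and $y$ do. Hence $\mathcal K$ is a closed convex cone.

If \eqref{f4.1} has no solution for $i,j\leq m$, separation gives $t_{ij}\in\mathbb C$ and $\alpha_j,\beta_i\geq0$ such that $2\re\sum t_{ij}d_{ij}\leq\sum\alpha_jx_j+\sum\beta_iy_i$ on $\mathcal K$, whereas
\begin{equation}\label{f4.2}
 2\re\sum_{i,j}t_{ij}>\sum_j\alpha_jf_j+C\sum_i\beta_i/f_i .
\end{equation}
After a small increase we may assume that all $\alpha_j,\beta_i$ are positive. Take matrices $A_j$ and $B_i$ with first rows $a_j$ and $\beta_i^{-1}(Ta)_i\Delta_i$ and with all other rows zero. The inequality on $\mathcal K$ becomes
\[
 \sum_i\beta_i^{-1}(Ta)_i\Delta_i(Ta)_i^*\leq\sum_j\alpha_ja_j\Delta_ja_j^* .
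\]
Put $s_i=\sum_jt_{ij}$. Lemma \ref{l4.1}, applied to the vector $(1,\ldots,1)^\top$, gives $\sum_if_i|s_i|^2/(C\beta_i)\leq\sum_j\alpha_jf_j$. Since $2\re s_i\leq f_i|s_i|^2/(C\beta_i)+C\beta_i/f_i$, this contradicts \eqref{f4.2}.

So \eqref{f4.1} is solvable for every $m$. A diagonal subsequence of the Gram matrices converges entrywise. The limit is the Gram matrix of a sequence in $\ell^2$, and this yields a solution for all $i,j$. Let
\[
 \cB=\{A\in\cH:\tr(AB_i^*)=1\text{ for all }i\}.
\]
Then $\iota(\Delta_j;\cB)\leq f_j$ because $A_j\in\cB$, and $\iota(\Delta_j;\cB)\geq f_j/C$ by the Cauchy--Schwarz inequality. Assertion (iii) follows by continuity.

(iii)$\to$(i): Let $\tilde f=\iota(\cdot;\cB)$. By Lemma \ref{l2.1}(i) we have $\kappa(f(W);\cO)\leq C\kappa(\tilde f(W);\cO)$. It remains to show that $\kappa(\tilde f(W);\cO)\leq\kappa(W;\cO)$ when $W\geq\varepsilon I$. The linear span $\mathcal V$ of $\cB$ is closed, and $\cB=\{B\in\mathcal V:\ell(B)=1\}$ for a bounded linear functional $\ell$. Thus
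\[
 |\ell(B)|^2\tilde f(\Delta)\leq\tr(B\Delta B^*),\qquad B\in\mathcal V .
\]
Let $\delta>0$. Using a countable dense subset of $\cB$, choose a measurable $\cB$-valued function $B$ with $\tr(BWB^*)\leq(1+\delta)\tilde f(W)$. For a scalar trigonometric polynomial $\phi$, the function $F=\phi B$ is square-integrable with values in $\mathcal V$. The same is true of $SF$, and $\ell(SF)=S\phi$. Applying Lemma \ref{l2.1}(i) to each row of $F$, we get
\[
 \int|S\phi|^2\tilde f(W)\dd L\leq\int\tr\bigl((SF)W(SF)^*\bigr)\dd L\leq(1+\delta)\kappa(W;\cO)\int|\phi|^2\tilde f(W)\dd L .
\]
Let $\delta\downarrow0$.
\end{proof}

\begin{cor}\label{c4.2}
Let $h:(0,+\infty)\to(0,+\infty)$ be continuous. The inequality
\[
 \rho\bigl(w_1h(w_2/w_1);-\mathbb N\bigr)\leq\max\{\rho(w_1;-\mathbb N),\rho(w_2;-\mathbb N)\}
\]
holds for all scalar densities $w_1,w_2$ that are bounded and bounded away from zero if and only if $h$ is operator monotone. In this case it holds with any $\cO$ in place of $-\mathbb N$.
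\end{cor}

\begin{proof}
Suppose that the inequality holds. By Lemma \ref{l2.1}(iii), the function $\delta_{11}h(\delta_{22}/\delta_{11})$ of the $2\times2$ matrix $\Delta=(\delta_{jk})$ satisfies (H). Apply Proposition \ref{p3.4}, restrict to diagonal matrices, and use Lemma \ref{l3.5}.

Conversely, if $h$ is operator monotone, then
\[
 x_1h(x_2/x_1)=\int_{[0,1]}\bigl((1-s)x_1^{-1}+sx_2^{-1}\bigr)^{-1}\dd\nu(s)
\]
for a finite positive measure $\nu$, cf.~\cite{KA}. The integrand is the minimum of $x_1|a_1|^2+x_2|a_2|^2$ on the affine set $\sqrt{1-s}\,a_1+\sqrt s\,a_2=1$. Use Theorem \ref{t1.2} and Lemma \ref{l2.1}(iii).
\end{proof}

\section{Unitary invariance}\label{s5}

Let $\cA$ be spectral, and put $g(x)=f(\diag(x))$. Then $g$ is symmetric and $f(\Delta)=g(\lambda_1,\ldots,\lambda_n)$, where $\lambda_1\geq\ldots\geq\lambda_n$ are the eigenvalues of $\Delta$. The next lemma is an affine counterpart of Davis' theorem on convex spectral functions \cite{Da}. It rests on the classical device of reading symmetric functions of the eigenvalues off the top exterior power.

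\begin{lem}\label{l5.1}
Let $\cB$ be an affine set and $\tilde g(x)=\iota(\diag(x);\cB)$. There is an affine set $\cB'$ with
\[
 \iota(\Delta;\cB')=\frac1{n!}\sum_\pi\tilde g(\lambda_{\pi(1)},\ldots,\lambda_{\pi(n)}),
\]
where $\pi$ runs through all permutations. If $\cB$ uses only finitely many rows, so does $\cB'$.
\end{lem}

\begin{proof}
Write $\cB=B_0+\mathcal L$ with a linear subspace $\mathcal L$, and regard matrices as $n$-tuples of columns in $\ell^2$. Let $\mathcal E$ be the $n$-th tensor power of the row space $\mathbb C^n$, and let $\omega\in\mathcal E$ be an antisymmetric unit vector. Let $\Delta^{(j)}$ be right multiplication by $\Delta$ in the $j$-th factor. Set
\[
 \cB'=B_0\otimes\omega+\mathcal L\otimes\mathcal E\subseteq(\ell^2\otimes\mathcal E)^n .
\]
In the $j$-th summand, use the $j$-th factor of $\mathcal E$ as column index and all other indices as row indices. This identifies $(\ell^2\otimes\mathcal E)^n$ with $\cH$, independently of $\Delta$, and $\tr(A\Delta A^*)$ becomes $\sum_j\langle(1\otimes\Delta^{(j)})u_j,u_j\rangle$.

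Let $(e_\nu)$, $\nu\in\{1,\ldots,n\}^n$, be the product basis of $\mathcal E$ formed from orthonormal eigenvectors of $\Delta$. An element $u=\sum_\nu u^\nu\otimes e_\nu$ lies in $\cB'$ if and only if $u^\nu\in\omega_\nu B_0+\mathcal L$ for every $\nu$. The quadratic form equals $\sum_\nu\sum_j\lambda_{\nu_j}\|u_j^\nu\|^2$. Its infimum is therefore $\sum_\nu|\omega_\nu|^2\tilde g(\lambda_{\nu_1},\ldots,\lambda_{\nu_n})$. Finally, $|\omega_\nu|^2$ equals $1/n!$ if $\nu$ is a permutation and $0$ otherwise.
\end{proof}

\begin{lem}\label{l5.2}
If $x\mapsto1/g(x_1^{-1},\ldots,x_n^{-1})$ is superadditive on $(0,+\infty)^n$, then $f=\iota(\cdot;\cA')$ for a convex set $\cA'\subseteq\cM^\geq$.
\end{lem}

\begin{proof}
Let $K$ be the set of all $a\in[0,+\infty)^n$ with $\sum_jx_ja_j^2\geq g(x)$ for every $x\in(0,+\infty)^n$. It is closed and symmetric, and its points with positive coordinates are dense in it. Let $a,b$ be two such points. Given $x$, put $y_j=x_j(a_j+b_j)/a_j$ and $y_j'=x_j(a_j+b_j)/b_j$. Then $1/y_j+1/y_j'=1/x_j$, so
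\[
 \sum_jx_j(a_j+b_j)^2=\sum_jy_ja_j^2+\sum_jy_j'b_j^2\geq g(y)+g(y')\geq\frac4{g(y)^{-1}+g(y')^{-1}}\geq4g(x).
\]
Thus $K$ is convex.

Let $\cA'$ be the set of matrices in $\cM^\geq$ whose eigenvalue vector lies in $K$. It is convex, because the eigenvalue vector of a sum is majorized by the sum of the ordered eigenvalue vectors. If $A\in\cA'$ has eigenvalues $a_1\geq\ldots\geq a_n$, then $\tr(A\Delta A^*)\geq\sum_j\lambda_{n-j+1}a_j^2\geq f(\Delta)$, cf.~\cite[Thm.~3.2]{FKL}. On the other hand, $(A^*A)^{1/2}\in\cA'$ for every $A\in\cA$, as one sees by testing with matrices $\Delta$ that are diagonal in an eigenbasis of $A^*A$. Hence $\iota(\cdot;\cA')=f$.
\end{proof}

We shall also use the following consequence of the three lines theorem. For a fixed square matrix $T$ and variable real diagonal matrices $u$,
\begin{equation}\label{f5.1}
 u\mapsto\|e^uTe^{-u}\|\quad\text{is logarithmically convex.}
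\end{equation}

\begin{proof}[Proof of Theorem \ref{t1.4}]
Part (ii) follows from Proposition \ref{p2.3} and Lemma \ref{l5.2}.

(i): In the case of Theorem \ref{t1.3}, the necessity proof with diagonal $\Delta_1,\Delta_2$ uses only diagonal densities. It gives the hypothesis of Lemma \ref{l5.2}, and Proposition \ref{p2.3} shows that $f^\perp$ is concave.

For the other two cases, replace each $A\in\cA$ by the diagonal matrix formed from the lengths of its columns. The resulting set $\cA_0$ satisfies $\iota(\Delta;\cA_0)=g(\delta_{11},\ldots,\delta_{nn})$. By Lemma \ref{l2.1}(iii), each of our inequalities for $\cA$ and diagonal densities implies the same inequality for $\cA_0$ without the restriction to diagonal densities.

In the case of Theorem \ref{t1.1}, it follows that $g$ extends holomorphically, with positive real part, to the product of $n$ right half-planes. The extension is symmetric by the identity theorem. The eigenvalues of any $Z\in\Pi$ lie in the right half-plane, so we may evaluate $g$ at them. This gives a function on $\Pi$ which is continuous, and holomorphic where the eigenvalues are distinct. By Riemann's removable singularity theorem it is the required extension of $f$.

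In the case of Theorem \ref{t1.2}, suppose that assertion (ii) of that theorem holds for diagonal densities. Applying the theorem to $\cA_0$, we obtain an affine set with $\tilde g\leq g\leq C\tilde g$. Since $g$ is symmetric, the set $\cB'$ of Lemma \ref{l5.1} satisfies $\iota(\cdot;\cB')\leq f\leq C\iota(\cdot;\cB')$.

(iii): By the preceding paragraph, it suffices to consider a periodic set $\cO$ and a step density $W=\diag(w_1,\ldots,w_n)$. As in Section \ref{s4}, we regard $S$ as an $N\times N$ matrix and scalar step functions as diagonal $N\times N$ matrices. Put
\[
 w=g(w_1,\ldots,w_n),\qquad T=w^{1/2}Sw^{-1/2},\qquad u_j=\tfrac12\log(w_j/w).
\]
Then $\|T\|^2=\kappa(w;\cO)$ and $\|e^{u_j}Te^{-u_j}\|^2\leq\kappa(W;\cO)$. For a non-empty set $D\subseteq\{1,\ldots,n\}$, let $u_D=|D|^{-1}\sum_{j\in D}u_j$ and $T_D=e^{u_D}Te^{-u_D}$. By \eqref{f5.1}, $\|T_D\|^2\leq\kappa(W;\cO)$.

We have $g(e^{2u_1(p)},\ldots,e^{2u_n(p)})=1$ for every index $p$. Since $g$ is increasing and homogeneous, for any $p,q$ there is a $j$ with $u_j(p)\geq u_j(q)$. Fix a smooth function $\phi$ which vanishes on $(-\infty,-1]$ and equals $1$ on $[0,+\infty)$. Then $\prod_j\bigl(1-\phi(u_j(p)-u_j(q))\bigr)=0$. Expanding the product and writing $\psi_k(t)=\phi(t)e^{-t/k}$, we get
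\[
 T_{pq}=\sum_{D\neq\emptyset}(-1)^{|D|+1}(T_D)_{pq}\prod_{j\in D}\psi_{|D|}\bigl(u_j(p)-u_j(q)\bigr).
\]
Each $\psi_k$ is a Schwartz function, so $\psi_k(t)=\int\hat\psi_k(\xi)e^{\ii\xi t}\dd\xi$ with $\hat\psi_k\in L^1(\mathbb R)$. Entrywise multiplication by $\psi_k(u_j(p)-u_j(q))$ sends a matrix $Y$ to $\int\hat\psi_k(\xi)e^{\ii\xi u_j}Ye^{-\ii\xi u_j}\dd\xi$. It therefore increases the norm at most by the factor $\|\hat\psi_k\|_1$. The assertion follows with
\[
 C_n=\Bigl(\sum_{k=1}^n\binom nk\|\hat\psi_k\|_1^k\Bigr)^2 .\qedhere
\]
\end{proof}

\begin{rmk}
For $n=2$, Corollary \ref{c4.2} and Theorem \ref{t1.4}(i) show that a spectral set which is $(-\mathbb N)$-admissible is admissible for all $\cO$. We do not decide whether this persists for larger $n$. Nor do we determine the best constant $C_n$. By Proposition \ref{p6.1} below it is at least $n$.
\end{rmk}

\section{Examples and related inequalities}\label{s6}

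For $p\in(0,+\infty)$ let $\mathcal S_p$ be the set of matrices whose singular values satisfy $\sum_j\sigma_j^p=1$. By \cite[Prop.~4.2]{FKL},
\[
 \iota(\Delta;\mathcal S_p)=\Bigl(\sum_j\lambda_j^{-q}\Bigr)^{-1/q},\qquad q=\frac p{2-p},
\]
if $p<2$. If $p\geq2$, then $\iota(\Delta;\mathcal S_p)=\lambda_n$, and we put $q=+\infty$. The function $1/\tr(\Delta^{-1})$ obtained for $p=1$ also belongs to the hyperplane $\tr(A)=1$, cf.~\cite[Section 2]{FKL}.

\begin{pro}\label{p6.1}
The sets $\cA_1$ and $\mathcal S_p$, $0<p\leq1$, are admissible for all $\cO$. For $p\geq1$, the least $C$ such that $\kappa(\iota(W;\mathcal S_p);\cO)\leq C\kappa(W;\cO)$ for all $W$ and $\cO$ is $n^{\min\{2-2/p,\,1\}}$.
\end{pro}

\begin{proof}
For the first assertion it suffices to consider a periodic set $\cO$ and a step density $W=\diag(w_1,\ldots,w_n)$. Let $\mathcal C$ be the set of positive scalar step functions $v$, on the same intervals, with $\kappa(v;\cO)\leq\kappa(W;\cO)$. It contains every $w_j$ and is closed under limits that remain positive. By \eqref{f5.1} it is closed under weighted geometric means, which settles the case of $\cA_1$.

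By Theorem \ref{t1.2} for the hyperplane, $\mathcal C$ is also closed under the operation $(v_1,\ldots,v_n)\mapsto(\sum_jv_j^{-1})^{-1}$. Let $q\leq1$ and $w=(\sum_jw_j^{-q})^{-1/q}$. We use the fixed point description of power means from \cite{LP}. If $v\in\mathcal C$, then
\[
 v^{1-q}w^q=\Bigl(\sum_j(v^{1-q}w_j^q)^{-1}\Bigr)^{-1}\in\mathcal C .
\]
The iterates of this map, starting from $w_1$, converge to $w$. So $w\in\mathcal C$.

Now let $q\geq1$. Then $f^\perp(\Delta)=\|\lambda\|_q$, and $\|\lambda\|_q\leq\|\lambda\|_1\leq n^{1-1/q}\|\lambda\|_q$. Hence the hyperplane satisfies Theorem \ref{t1.2}(iii) with $C=n^{1-1/q}$. Conversely, suppose that $\tilde f=\iota(\cdot;\cB)$ satisfies that assertion with a constant $C$. Then $f^\perp\leq\tilde f^\perp\leq Cf^\perp$, and $\tilde f^\perp$ is superadditive by Proposition \ref{p2.3}. Apply this to the $n$ coordinate projections, each increased by $\varepsilon I$, and let $\varepsilon\downarrow0$. We obtain $n\leq Cn^{1/q}$.
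\end{proof}

In particular, for every density and every observation set,
\[
 \rho(\det(W)^{1/n};\cO)\leq\rho(W;\cO)\qquad\text{and}\qquad\kappa(\lambda_n(W);\cO)\leq n\,\kappa(W;\cO).
\]

\begin{pro}\label{p6.2}
Let $\cA$ be the unit sphere of a unitarily invariant norm, and let $\cO$ be one of the sets in Theorem \ref{t1.3} or Corollary \ref{c3.6}. Then $\cA$ is $\cO$-admissible if and only if the norm is a multiple of the trace norm.
\end{pro}

\begin{proof}
Sufficiency follows from Proposition \ref{p6.1}. If $\cA$ is admissible, then $f^\perp$ is concave. Let $\mathcal D$ be the unit ball of the dual norm. Then
\[
 f^\perp(\Delta)=\max_{A\neq0}\,\max_{B\in\mathcal D}\frac{|\tr(AB^*)|^2}{\tr(A\Delta^{-1}A^*)}=\max_{B\in\mathcal D}\tr(B\Delta B^*),
\]
so $f^\perp$ is also convex. Being homogeneous and unitarily invariant, it equals $c^2\tr(\Delta)$ for some $c>0$. It follows that $B^*B\leq c^2I$ on $\mathcal D$, and that $\tr(B^*B)=nc^2$ for some $B\in\mathcal D$. This $B$ is $c$ times a unitary matrix. By invariance and convexity, $\mathcal D=\{B:\|B\|\leq c\}$.
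\end{proof}

Let $E_r$ be the $r$-th elementary symmetric polynomial. In \cite[Section 5]{FKL} an extremal representation of the quotients $E_r/E_{r-1}$ of the eigenvalues is sought. Lemma \ref{l5.1} provides one in which the set is affine.

\begin{pro}\label{p6.3}
For $1\leq r\leq n$ there is an affine set $\cB$ with finitely many rows such that
\[
 \frac{E_r(\lambda_1,\ldots,\lambda_n)}{E_{r-1}(\lambda_1,\ldots,\lambda_n)}=\min\{\tr(B\Delta B^*):B\in\cB\},\qquad\Delta\in\cM^> .
\]
The set $\{(B^*B)^{1/2}:B\in\cB\}\subseteq\cM$ represents the same function and is admissible for all $\cO$.
\end{pro}

\begin{proof}
Consider the functions $x\mapsto\iota(\diag(x);\cB)$ given by affine sets with finitely many rows. They include the coordinates $x_j$. They are closed under positive multiples, and under sums, by stacking matrices. They are also closed under $(g_1,g_2)\mapsto(g_1^{-1}+g_2^{-1})^{-1}$. Indeed, in the notation of Section \ref{s4}, stack $B_1\in\mathcal V_1$ and $B_2\in\mathcal V_2$ subject to $\ell_1(B_1)+\ell_2(B_2)=1$.

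Let $x^{(j)}$ be $x$ with the $j$-th coordinate omitted. For $r\geq2$ we have the recursion
\[
 r\,\frac{E_r(x)}{E_{r-1}(x)}=\sum_{j=1}^n\Bigl(\frac1{x_j}+\frac{E_{r-2}(x^{(j)})}{E_{r-1}(x^{(j)})}\Bigr)^{-1},
\]
since the $j$-th summand equals $x_jE_{r-1}(x^{(j)})/E_{r-1}(x)$. By induction $E_r/E_{r-1}$ is one of our functions. Apply Lemma \ref{l5.1} and Theorem \ref{t1.2}.
\end{proof}

The recursion goes back to M.~Marcus and L.~Lopes \cite{ML}, and its reading in terms of parallel sums is found in \cite{AMT}. Related linear matrix inequalities for elementary symmetric functions of eigenvalues were constructed in another way by M.~Kummer \cite{Ku}.

Our last example separates the three classes. It comes from regressing the first component of the sequence on the second one, frequency by frequency, with a complex, a real or a sign-constrained coefficient.

\begin{exe}\label{e6.4}
For $\Omega\subseteq\mathbb C$, let $\cA_\Omega$ consist of the matrices with first row $(1,t,0,\ldots,0)$, $t\in\Omega$, and with all other rows zero. The set $\cA_{\mathbb C}$ is affine, so it is admissible for all $\cO$. Further,
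\[
 \iota(\Delta;\cA_{\mathbb R})=\delta_{11}-\frac{(\re\delta_{12})^2}{\delta_{22}},\qquad
 \iota(\Delta;\cA_{[0,+\infty)})=\delta_{11}-\frac{\min\{\re\delta_{12},0\}^2}{\delta_{22}} .
\]
The first function extends to $z_{11}-(z_{12}+z_{21})^2/(4z_{22})$. This is a Schur complement in the upper left $2\times2$ block of $(Z+Z^\top)/2\in\Pi$, so it has positive real part. Thus $\cA_{\mathbb R}$ is $(-\mathbb N)$-admissible. The second function is not real analytic. Thus $\cA_{[0,+\infty)}$ is not $(-\mathbb N)$-admissible, although by convexity it satisfies the condition of Theorem \ref{t1.3}.

For neither of these two sets does Theorem \ref{t1.2} hold with any finite $C$. We adapt the double limit argument familiar from triangular truncation. Suppose that $\cB$ satisfies assertion (iii). Let $\cB_2$ be the closure of the set of pairs $(b_1,b_2)$ formed by the first two columns of its elements. This is a closed affine subspace, hence weakly closed.

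For $t,M>0$, the matrix $\Delta$ of the form $|a_1|^2+M|a_2-ta_1|^2$ satisfies $f(\Delta)\leq1$. So there is a pair in $\cB_2$ with $\|b_1\|^2+M\|b_2-tb_1\|^2\leq2$. A weak limit as $M\to+\infty$ gives $(\xi_t,t\xi_t)\in\cB_2$ with $\|\xi_t\|^2\leq2$.

For $y>0$, the matrix of the form $|a_1+\ii ya_2|^2$ satisfies $f(\Delta)=1$. So $\|b_1+\ii yb_2\|^2\geq1/C$ on $\cB_2$. Since these vectors form an affine subspace, there is $\eta_y\in\ell^2$ with $\|\eta_y\|^2\leq C$ and $\langle b_1+\ii yb_2,\eta_y\rangle=1$ on $\cB_2$. In particular,
\[
 \langle\xi_t,\eta_y\rangle=\frac1{1+\ii ty}.
\]
Let $\xi$ and $\eta$ be weak limits along sequences $t\to+\infty$ and $y\downarrow0$. Taking the limit in $t$ first gives $\langle\xi,\eta\rangle=0$. Taking the limit in $y$ first gives $\langle\xi,\eta\rangle=1$, a contradiction.
\end{exe}

\begin{thebibliography}{00}

\bibitem{Ag}
Agler, J.: On the representation of certain holomorphic functions defined on a polydisc. Oper. Theory Adv. Appl. 48, Birkh\"auser, Basel, 1990, 47--66.

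\bibitem{Am}
Ameur, Y.: Interpolation between Hilbert spaces. arXiv:1401.6090.

\bibitem{AMT}
Anderson, W.~N.; Morley, T.~D.; Trapp, G.~E.: Symmetric function means of positive operators. Linear Algebra Appl. 60 (1984), 129--143.

\bibitem{Bh}
Bhatia, R.: {\it Matrix Analysis}. Springer, New York, 1997.

\bibitem{CS}
Cotlar, M.; Sadosky, C.: On the Helson--Szeg\H{o} theorem and a related class of modified Toeplitz kernels. Proc. Sympos. Pure Math. 35, Part 1, Amer. Math. Soc., Providence, 1979, 383--407.

\bibitem{Da}
Davis, C.: All convex invariant functions of Hermitian matrices. Arch. Math. 8 (1957), 276--278.

\bibitem{Do}
Donoghue, W.~F.: The interpolation of quadratic norms. Acta Math. 118 (1967), 251--270.

\bibitem{FL}
Foia\c{s}, C.; Lions, J.-L.: Sur certains th\'eor\`emes d'interpolation. Acta Sci. Math. (Szeged) 22 (1961), 269--282.

\bibitem{FKL}
Frank, M.; Klotz, L.; Lasarow, A.: Extremal representations of functions of matrices and applications to multivariate prediction. arXiv:2606.19359.

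\bibitem{HL}
Helson, H.; Lowdenslager, D.: Prediction theory and Fourier series in several variables. Acta Math. 99 (1958), 165--202.

\bibitem{HS}
Helson, H.; Szeg\H{o}, G.: A problem in prediction theory. Ann. Mat. Pura Appl. 51 (1960), 107--138.

\bibitem{KV}
Kalyuzhny\u{\i}-Verbovetzki\u{\i}, D.~S.: On the Bessmertny\u{\i} class of homogeneous positive holomorphic functions on a product of matrix halfplanes. arXiv:math/0412164.

\bibitem{KA}
Kubo, F.; Ando, T.: Means of positive linear operators. Math. Ann. 246 (1980), 205--224.

\bibitem{Ku}
Kummer, M.: Spectral linear matrix inequalities. Adv. Math. 384 (2021), 107749.

\bibitem{LP}
Lim, Y.; P\'alfia, M.: Matrix power means and the Karcher mean. J. Funct. Anal. 262 (2012), 1498--1514.

\bibitem{ML}
Marcus, M.; Lopes, L.: Inequalities for symmetric functions and Hermitian matrices. Canad. J. Math. 9 (1957), 305--312.

\bibitem{Pa}
Page, L.~B.: Bounded and compact vectorial Hankel operators. Trans. Amer. Math. Soc. 150 (1970), 529--539.

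\bibitem{Pe}
Peetre, J.: On interpolation functions II. Acta Sci. Math. (Szeged) 29 (1968), 91--92.

\bibitem{Pi}
Pisier, G.: Complex interpolation between Hilbert, Banach and operator spaces. Mem. Amer. Math. Soc. 208 (2010), no.~978.

\bibitem{Po}
Pourahmadi, M.: A matricial extension of the Helson--Szeg\H{o} theorem and its application in multivariate prediction. J. Multivariate Anal. 16 (1985), 265--275.

\bibitem{TV}
Treil, S.; Volberg, A.: Wavelets and the angle between past and future. J. Funct. Anal. 143 (1997), 269--308.

\end{thebibliography}

\end{document}
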